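# A short proof of feature learning for periodic functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that a shallow sine network learns the target $f^*(x)=\sin(\langle u,x\rangle)$, with $\|u\|\le 2$, by one gradient step on its first layer followed by ridge regression on its second. This theorem is due to Hwang et al. [4]. Its main difficulty is that both layers are trained on the same data, which they handle by uniform convergence over first-layer weights. We instead compare the learnt weights with a single data-independent set of weights, the one produced by the population gradient. Two applications of one elementary inequality, together with the standard norm bound for a Gaussian matrix, show that the regularised training objective itself controls the risk. The theorem then follows by evaluating that objective at one point. The argument also improves the bounds: for risk $\epsilon$ and failure probability $\delta$, width $O(\epsilon^{-1}\log(1/\delta))$ and $O((d\epsilon^{-2}+\epsilon^{-4})\log(1/\delta))$ samples suffice, with an explicit regularisation coefficient.

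## 1. Introduction

A central aim of deep learning theory is to explain how gradient descent adapts the hidden weights of a network to its task. Layerwise training is one of the simplest settings where this can be proved. There, the first layer receives one large gradient update and is frozen, after which fitting the second layer is a convex problem. Damian et al. [2] analysed this scheme for polynomial targets. Hwang et al. [4] analysed it for the periodic target

$$f^*:\mathbb R^d\to\mathbb R,\qquad f^*(x)=\sin(\langle u,x\rangle),\tag{1}$$

where a hidden weight must match the length of $u$ as well as its direction. Their main theorem says that a width independent of $d$ and a sample size nearly linear in $d$ suffice.

In this paper, we simplify the proof of that theorem. The argument in [4], which is the only earlier proof we know of, first shows that the population gradient sends a random neuron close to $u$ with probability bounded below independently of $d$. It then takes four further steps:

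1. uniform concentration of the gradient, by truncation and two covering nets;
2. estimates on the optimal coefficient of a single neuron;
3. a Rademacher complexity bound for two-layer networks;
4. Lagrangian duality, to obtain a regularisation coefficient.

We keep the initial observation, with a shorter proof, and need none of these four steps. Our main point is that the learnt weights only have to be close to their population versions *on average over the neurons*. The population versions do not depend on the data, so for them generalisation only asks that the entries of one Gram matrix be close to their means, again *on average*. Both statements follow from the same scalar estimate and Jensen's inequality.

The complete proof consists of three short lemmas and a concluding calculation. It invokes no result of [4], and its only external input is the textbook bound on the operator norm of a Gaussian matrix.

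## 2. Setup

We work in the setting of Hwang et al. [4]. Let $d\ge1$, and let $f^*$ be as in Equation (1) with $\|u\|\le2$. The training inputs $x_1,\dots,x_N$ are independent draws from $\mathcal N(0,I_d)$, labelled by $y_j=f^*(x_j)$. For an even width $m$ and parameters $A=(a_1,\dots,a_m)\in\mathbb R^m$ and $W=(w_1,\dots,w_m)\in(\mathbb R^d)^m$, the network and its training loss are

$$f(x;A,W)=\sum_{i=1}^m a_i\sin(\langle w_i,x\rangle),\qquad \mathcal L(A,W)=\frac1{2N}\sum_{j=1}^N\big(y_j-f(x_j;A,W)\big)^2.$$

Let $\mathcal P$ be the law of $\rho\theta$, where $\theta$ is uniform on the unit sphere $S^{d-1}$, and $\rho\ge0$ is independent of $\theta$ with $\rho^2$ exponential of rate $1/2$. For $i\le m/2$, draw $w_i^{(0)}\sim\mathcal P$ and $a_i^{(0)}\sim\mathrm{Unif}(\{\pm1\})$, independently of each other and of the data. The remaining neurons are given by $w^{(0)}_{i+m/2}=w^{(0)}_i$ and $a^{(0)}_{i+m/2}=-a^{(0)}_i$, so the initial network vanishes identically. Training follows Algorithm 1, with $\lambda_1=1/\eta_1$.

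> **Algorithm 1** Layerwise training [2, 4]
>
> $W^{(1)}=W^{(0)}-\eta_1\big(\nabla_W\mathcal L(A^{(0)},W^{(0)})+\lambda_1W^{(0)}\big)$
>
> **for** $t=1,\dots,T$ **do**
>
> $\qquad A^{(t)}=A^{(t-1)}-\eta_2\big(\nabla_A\mathcal L(A^{(t-1)},W^{(1)})+\lambda_2A^{(t-1)}\big)$
>
> **end**

## 3. Theoretical Result

We prove the theorem of Hwang et al. in the following stronger form.

**Theorem 1** *There is a universal constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$, $\|u\|\le2$ and $\eta_1\ge\exp(\|u\|^2/2)$. Suppose that*

$$m\ge C\,\frac{\eta_1^2}{\epsilon}\log\frac7\delta,\qquad N\ge C\,\eta_1^4\Big(\frac d{\epsilon^2}+\frac1{\epsilon^4}\Big)\log\frac7\delta.$$

*Run Algorithm 1 with $\lambda_2=m\epsilon^2/(180\eta_1)^2$ and any $0<\eta_2\le1/(2m)$. Then there is a deterministic $T_0$ such that, with probability at least $1-\delta$ over the data and the initialisation,*

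$$\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big[\big(f^*(x)-f(x;A^{(T)},W^{(1)})\big)^2\Big]\le\epsilon\qquad\text{for all }T\ge T_0.\tag{2}$$

Theorem 1 of [4] asserts (2) for small $\epsilon$ and $\delta$, under the same conditions on $u$ and $\eta_1$, when

$$m\ge\tilde\Omega_{d,\epsilon,\delta}\big(\epsilon^{-4}\log(1/\delta)\big),\qquad N\ge\tilde\Omega_{d,\epsilon,\delta}\big(d\epsilon^{-8}\log^2(1/\delta)+\delta^{-2}\big).$$

This notation hides logarithmic factors and treats $\eta_1$ as a constant. These conditions imply ours, so Theorem 1 contains their statement.

The hyperparameters are treated no less generally here. The detailed version of their result [4, Theorem 12] takes $\eta_2$ sufficiently small and asserts that a suitable $\lambda_2$ exists, whereas our choices are explicit. That version requires a width growing at least quadratically in $\eta_1$, and a sample size of order at least $\eta_1^4m^2d/\epsilon^2$. Our condition on $N$ does not involve $m$, so it covers arbitrarily wide networks.

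Appendix A contains the full proof of Theorem 1.

## 4. Related Works and Future Works

The closest work is that of Hwang et al. [4]. The closed form of the population gradient is taken from their paper. So is the mechanism behind our Lemma 2, namely that a useful neuron starts nearly orthogonal to $u$ and at the right radius. We rederive both, and add the case $d=1$, in which there is no orthogonal direction.

For the second layer, Hwang et al. follow Damian et al. [2], who handle the reuse of data by Rademacher complexity and pass between constrained and penalised regression. Other one-step analyses, such as those of Ba et al. [1] and Young et al. [8], avoid the dependence by evaluating the learnt features on an independent sample. Our proof, like the algorithm in [4], uses the same sample for both layers.

The individual tools in our proof are known. Damian et al. [2] compare the trained second layer with one of norm $O(m^{-1/2})$. Shi et al. [5] show that a fixed fraction of the neurons receive a good population gradient, and build a comparison network from those neurons. For fixed features, controlling the empirical covariance in Hilbert–Schmidt norm is classical in regularised least squares; see De Vito et al. [3]. Lemma 3 is a standard sub-Gaussian calculation (compare Wainwright [7, Chapter 2]). Our contribution is to combine these tools so that data reuse, generalisation and the choice of $\lambda_2$ are all settled by one comparison, Lemma 4.

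We have not optimised the constants, and we do not claim that the powers of $\epsilon$ are sharp. We also do not address the lower bound for random features conjectured in [4]. Since the explicit formula for the gradient is used only in Lemma 2, a natural next step is to replace that lemma by an approximation result for the odd polynomials of $\sin(\langle u,x\rangle)$ that [4] studies experimentally.

## Appendix A. Proof of Theorem 1

We begin with the notation and the plan. Write $\eta=\eta_1\ge1$ and $\phi_w(x)=\sin(\langle w,x\rangle)$. For a function $h$ on $\mathbb R^d$, let $\mathbb E_xh$ be its mean under $\mathcal N(0,I_d)$, and let $\mathbb E_Nh=\frac1N\sum_jh(x_j)$. Put

$$\|h\|_{\mathrm{pop}}=(\mathbb E_xh^2)^{1/2},\qquad\|h\|_{\mathrm{emp}}=(\mathbb E_Nh^2)^{1/2}.$$

Since $|\phi_v(x)-\phi_w(x)|\le|\langle v-w,x\rangle|$, we have

$$\|\phi_v-\phi_w\|_{\mathrm{pop}}\le\|v-w\|.\tag{3}$$

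Define the population and empirical gradients

$$g(w)=\mathbb E_x[\cos(\langle w,x\rangle)\phi_u(x)\,x],\qquad\hat g(w)=\mathbb E_N[\cos(\langle w,x\rangle)\phi_u(x)\,x].$$

The initial network is zero and $\lambda_1=1/\eta$, so the first step gives $w_i^{(1)}=\eta a_i^{(0)}\hat g(w_i^{(0)})$. We compare these weights with the *ideal weights* $\bar w_i=\eta a_i^{(0)}g(w_i^{(0)})$, which do not depend on the data. For $A\in\mathbb R^m$, set

$$r_A=\sum_{i=1}^ma_i\phi_{w_i^{(1)}}-\phi_u,\qquad\bar r_A=\sum_{i=1}^ma_i\phi_{\bar w_i}-\phi_u,\qquad B(A)=\sqrt{1+m\|A\|^2}.$$

The risk of the second layer $A$ is $\frac12\|r_A\|^2_{\mathrm{pop}}$. We will show that many ideal weights are close to $\pm u$. We will then show that exchanging $r_A$ with $\bar r_A$, or one norm with the other, costs only a small multiple of $B(A)$. The ridge penalty pays for exactly this cost.

**Lemma 2 (Ideal weights find the target feature)** *If $w\sim\mathcal P$ and $0<s\le1$, then*

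$$P\big(\|\eta g(w)-u\|\le s\big)\ge\frac{s^2}{400\eta^2}.$$

**Proof** Differentiating $\mathbb E_x\cos(\langle v,x\rangle)=e^{-\|v\|^2/2}$ gives $\mathbb E_x[\phi_v(x)x]=\psi(v)$, where $\psi(v)=ve^{-\|v\|^2/2}$. By the product-to-sum formula,

$$g(w)=\tfrac12\big(\psi(w+u)-\psi(w-u)\big).$$

Write $w=\rho\theta$, and put $z=\langle u,\theta\rangle$, $U=e^{-\rho^2/2}$ and $\kappa=\eta e^{-\|u\|^2/2}\in[1,\eta]$. Then $U$ is uniform on $(0,1)$ and independent of $z$, and

$$\eta g(w)=\kappa U\big(\cosh(\rho z)\,u-\rho\sinh(\rho z)\,\theta\big).$$

*Case $d\ge2$.* Let $|z|\le1$. Comparing power series in $\rho$, with $(2k-1)!\ge2^{k-1}k!$ for $k\ge1$, gives

$$0\le\cosh(\rho z)-1\le|z|e^{\rho^2/2},\qquad\rho|\sinh(\rho z)|\le2|z|e^{\rho^2/2}.$$

Since $\|u\|\le2$, it follows that

$$\|\eta g(w)-u\|\le2|\kappa U-1|+4\eta|z|.$$

So it suffices that the two independent events $1-s/4\le\kappa U\le1$ and $|z|\le s/(8\eta)$ occur. The first has probability $s/(4\kappa)\ge s/(4\eta)$. For the second, choose coordinates with $u$ on the second axis. Then $|z|\le2|\sin\alpha|$, where $\alpha$ is the uniformly distributed polar angle of $(\theta_1,\theta_2)$. As $P(|\sin\alpha|\le t)\ge2t/\pi$ for $t\in[0,1]$, the second event has probability at least $s/(8\pi\eta)$. The claim follows because $32\pi\le400$.

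*Case $d=1$.* By symmetry, assume $0\le u\le2$. We have $\eta g(0)=\kappa u\ge u$, and $g(3)\le0$ because $\psi$ decreases on $[1,\infty)$. Hence $\eta g(v)=u$ for some $v\in[0,3]$. The function $g$ is even and $|g'|\le\mathbb E_xx^2=1$, so it suffices that $v\le\rho\le v+s/\eta$. This has probability

$$e^{-v^2/2}-e^{-(v+s/\eta)^2/2}\ge e^{-9/2}\big(1-e^{-s^2/(2\eta^2)}\big)\ge\frac1{100}\cdot\frac{s^2}{4\eta^2}.\qquad\blacksquare$$

Next is the concentration inequality that we use twice. It controls the average squared error of many sample means, at no cost in their number.

**Lemma 3 (Concentration on average)** *Let $h_1,\dots,h_k:\mathbb R^d\to\mathbb R$ be fixed functions. Suppose that each $|h_l(x)|$ is bounded either by $1$ or by the absolute value of a fixed coordinate of $x$. Then for $L>0$, with probability at least $1-2e^{-L}$,*

$$\frac1k\sum_{l=1}^k(\mathbb E_Nh_l-\mathbb E_xh_l)^2\le\frac{16L}N.$$

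**Proof** In both cases, $h=h_l$ satisfies $\mathbb E_x\cosh(th)\le e^{t^2/2}$ for all real $t$. By the AM–GM and Jensen inequalities,

$$\mathbb E_xe^{t(h-\mathbb E_xh)}\le\tfrac12\big(\mathbb E_xe^{2th}+e^{-2t\mathbb E_xh}\big)\le\mathbb E_x\cosh(2th)\le e^{2t^2}.$$

By independence of the samples, $\xi_l=\sqrt N(\mathbb E_Nh_l-\mathbb E_xh_l)$ also satisfies $\mathbb Ee^{t\xi_l}\le e^{2t^2}$. For an independent $Z\sim\mathcal N(0,1)$, we get

$$\mathbb Ee^{\xi_l^2/16}=\mathbb Ee^{Z\xi_l/\sqrt8}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$

Convexity of the exponential now gives $\mathbb E\exp\big(\frac1{16k}\sum_l\xi_l^2\big)\le\sqrt2$, and Markov's inequality finishes the proof. ■

We also use the following standard fact [6, Corollary 5.35]. If $X$ is an $N\times d$ matrix with independent $\mathcal N(0,1)$ entries and $L>0$, then

$$P\big(\|X\|_{\mathrm{op}}\le\sqrt N+\sqrt d+\sqrt{2L}\big)\ge1-2e^{-L}.\tag{4}$$

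**Lemma 4 (Comparison with the ideal network)** *Fix the initialisation. Let $0<\mu\le1$, $L\ge1$ and*

$$N\ge48^2L\big(\eta^2d\mu^{-2}+\mu^{-4}\big).\tag{5}$$

*With probability at least $1-6e^{-L}$ over the data, simultaneously for all $A\in\mathbb R^m$, any two of the numbers*

$$\|r_A\|_{\mathrm{pop}},\qquad\|\bar r_A\|_{\mathrm{pop}},\qquad\|\bar r_A\|_{\mathrm{emp}},\qquad\|r_A\|_{\mathrm{emp}}$$

*differ by at most $\mu B(A)$.*

**Proof** Put $\tau=4\sqrt{L/N}$, so that $\eta\tau\sqrt d\le\mu/12$ and $\tau\le\mu^2/12$. We bound the three gaps between consecutive numbers in the list. We use three events, none depending on $A$, each of which fails with probability at most $2e^{-L}$.

*The two outer gaps.* Apply (4) to the matrix $X$ with rows $x_j$. Since $N\ge\max(d,2L)$, we get $\|X\|_{\mathrm{op}}\le3\sqrt N$. Thus, for all $v$ and $w$,

$$\|\phi_v-\phi_w\|_{\mathrm{emp}}\le\|X(v-w)\|/\sqrt N\le3\|v-w\|.\tag{6}$$

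Lemma 3, applied to the $md$ coordinates of the maps $x\mapsto\cos(\langle w_i^{(0)},x\rangle)\phi_u(x)\,x$, gives

$$\sum_{i=1}^m\|w_i^{(1)}-\bar w_i\|^2\le\eta^2md\,\tau^2.$$

By (3), (6) and the Cauchy–Schwarz inequality, both norms of $r_A-\bar r_A$ are therefore at most

$$3\sum_{i=1}^m|a_i|\,\|w_i^{(1)}-\bar w_i\|\le3\eta\tau\sqrt{md}\,\|A\|\le\frac\mu4B(A).$$

*The middle gap.* Split the target into $m$ equal parts. That is, put $\bar w_{m+1}=\dots=\bar w_{2m}=u$ and $b=(a_1,\dots,a_m,-\frac1m,\dots,-\frac1m)\in\mathbb R^{2m}$. Then $\bar r_A=\sum_{i=1}^{2m}b_i\phi_{\bar w_i}$ and $m\|b\|^2=B(A)^2$.

The $(2m)^2$ products $\phi_{\bar w_i}\phi_{\bar w_l}$ are bounded by $1$ and do not depend on the data. By Lemma 3, the matrix $D$ with entries $D_{il}=(\mathbb E_N-\mathbb E_x)[\phi_{\bar w_i}\phi_{\bar w_l}]$ has Frobenius norm at most $2m\tau$. Hence

$$\big|\|\bar r_A\|_{\mathrm{emp}}^2-\|\bar r_A\|_{\mathrm{pop}}^2\big|=|b^\top Db|\le2m\tau\|b\|^2=2\tau B(A)^2\le\frac{\mu^2}4B(A)^2.$$

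Since $|\alpha-\beta|^2\le|\alpha^2-\beta^2|$ for $\alpha,\beta\ge0$, the middle gap is at most $\frac\mu2B(A)$. The three gaps sum to at most $\mu B(A)$. ■

We finish by proving the theorem with explicit constants. Theorem 1 follows from it with $C=48^2\cdot180^4$.

**Theorem 5** *Let $\epsilon,\delta\in(0,1)$, $\|u\|\le2$ and $\eta=\eta_1\ge\exp(\|u\|^2/2)$. Put $L=\log(7/\delta)$ and $\mu=\epsilon/(180\eta)$. Suppose that $N$ satisfies (5), and that*

$$m\ge\frac{38400\,\eta^2L}{\epsilon},\qquad\lambda_2=m\mu^2,\qquad0<\eta_2\le\frac1{2m},\qquad T_0=\frac{\log(24m^2/\epsilon)}{2\eta_2\lambda_2}.$$

*Then (2) holds with probability at least $1-\delta$.*

**Proof** Put $s=\sqrt{\epsilon/6}$ and $p=s^2/(400\eta^2)$, so that $\mu=s^2/(30\eta)$ and $mp\ge16L$. Let

$$G=\{i\le m:\|\eta g(w_i^{(0)})-u\|\le s\}.$$

By Lemma 2, $|G|/2$ is a sum of $m/2$ independent indicators, each with mean at least $p$. Markov's inequality for $e^{-|G|/2}$ gives

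$$P(|G|\le mp/2)\le e^{mp/4}e^{-(1-1/e)mp/2}\le e^{-mp/16}\le e^{-L}.$$

So, with probability at least $1-7e^{-L}=1-\delta$, we have both $|G|>mp/2$ and the conclusion of Lemma 4. We work on this event.

*A good second layer.* Define $A^*$ by $a_i^*=a_i^{(0)}/|G|$ for $i\in G$, and $a_i^*=0$ otherwise. Since sine is odd, $\bar r_{A^*}$ is the average of $\phi_{\eta g(w_i^{(0)})}-\phi_u$ over $i\in G$. Thus $\|\bar r_{A^*}\|_{\mathrm{pop}}\le s$ by (3). Moreover,

$$B(A^*)^2=1+\frac m{|G|}\le1+\frac2p\le\Big(\frac{30\eta}s\Big)^2,$$

so $\mu B(A^*)\le s$.

*The objective bounds the risk.* Let

$$J(A)=\|r_A\|^2_{\mathrm{emp}}+\mu^2B(A)^2=2\mathcal L(A,W^{(1)})+\lambda_2\|A\|^2+\mu^2.$$

Lemma 4 gives, for every $A$,

$$\tfrac12\|r_A\|_{\mathrm{pop}}^2\le\tfrac12\big(\|r_A\|_{\mathrm{emp}}+\mu B(A)\big)^2\le J(A).\tag{7}$$

It also gives $\|r_{A^*}\|_{\mathrm{emp}}\le\|\bar r_{A^*}\|_{\mathrm{pop}}+\mu B(A^*)\le2s$. Hence $\min J\le J(A^*)\le5s^2$.

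*Gradient descent.* The loop of Algorithm 1 is gradient descent on the quadratic $J/2$. Each of the $m$ features is bounded by $1$, so the Hessian of $J/2$ has eigenvalues in $[\lambda_2,m+\lambda_2]\subseteq[\lambda_2,2m]$. Along each eigenvector, one step therefore multiplies the displacement from the minimiser by a factor in $[0,1-\eta_2\lambda_2]$. Also, $J(A^{(0)})\le(m+1)^2+1+m^2\le4m^2$, as $m\ge2$. By (7), for all $T\ge T_0$,

$$\tfrac12\|r_{A^{(T)}}\|_{\mathrm{pop}}^2\le J(A^{(T)})\le\min J+4m^2e^{-2\eta_2\lambda_2T}\le5s^2+s^2=\epsilon.\qquad\blacksquare$$
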